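\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\de}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathscr P}
\newcommand{\HH}{\mathcal H}
\newcommand{\gap}{\mathcal E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Emergence of Nash Equilibria\\ in Spatially Inhomogeneous Evolutionary Games}
\author{Claude}
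\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-time behaviour of the mean-field model of Ambrosio, Fornasier, Morandotti, and Savar\'e, in which moving players update their mixed strategies by the replicator rule. In a finite zero-sum game with a fully mixed equilibrium, the classical replicator equation oscillates forever and systems of finitely many freely moving players are recurrent.

We prove that the master equation relaxes instead. For a generic rate of encounters on the torus, an arbitrarily small fraction of freely moving players, with velocities spread over $\R^d$, drives the aggregate play of the whole population to Nash equilibrium, however the strategies of the others affect their motion. The result covers games with a fully supported equilibrium on a compact strategy space, and almost every finite zero-sum game. It requires no dissipation, no regularization, and no smallness of the data.

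For finite games we also find the sharp condition when all the players move freely, or when all of them steer with their strategies along divergence-free fields under an arbitrarily small positional noise: equilibria always emerge if and only if the total rate of encounters is not constant in space.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Relaxation to equilibrium in games}

A physical system does not need friction to come to rest at the macroscopic level. The particles of a collisionless plasma obey a reversible law, and yet the electric field can die out, because its energy passes to the particles that travel in resonance with it. In game theory, the analogous question goes back to the mass action interpretation in Nash's thesis \cite{Nash}. A large population of myopic players, none of whom computes an equilibrium, should end up playing one on average.

Whether and how this happens is the question with which Ambrosio, Fornasier, Morandotti, and Savar\'e \cite{AFMS} motivate their model of spatially inhomogeneous evolutionary games. They establish its well-posedness and its derivation from finitely many agents. Later work treats several populations \cite{MS}, time discretization \cite{AMS}, and entropic regularization with fast reaction limits \cite{ADMS,BFS}. The asymptotics of a related opinion model with two or three strategies are studied in \cite{APR}, where cyclic games produce lasting oscillations. Here we answer the question for zero-sum games, the standard example in which the replicator rule fails to find an equilibrium.

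\subsection{Spatially homogeneous zero-sum games}

Let $U$ be a compact metric space of pure strategies and let $A\colon U\times U\to\R$ be a Lipschitz payoff. We write $Am(u)\coloneqq\int A(u,u')\,\de m(u')$ and $\la m,\varphi\ra\coloneqq\int\varphi\,\de m$. The game is \emph{zero-sum} if $A(u,u')=-A(u',u)$. In this case $\sigma^*\in\PP(U)$ is a (Nash) \emph{equilibrium} if $A\sigma^*\le0$, and the replicator equation reads $\dot\sigma=(A\sigma)\sigma$.

Suppose that $U$ is finite and $\sigma^*$ is fully mixed, as in rock-paper-scissors. Then the relative entropy of $\sigma^*$ with respect to $\sigma$ is conserved, and no interior orbit converges unless it is constant \cite{AL,HS}. The same obstruction gives Poincar\'e recurrence for finite networks of players \cite{MPP,PS}. More generally, in finite multi-player games only strict equilibria can be asymptotically stable \cite{FVLMP}. The usual way to obtain convergence without averaging in time is to change the learning rule, for instance through perturbed best replies \cite{HSa} or optimistic updates \cite{DP}. We leave the rule unchanged.

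\subsection{Spatially inhomogeneous zero-sum games}

The model of \cite{AFMS} is specified by a velocity field $e(x,u)$ and a payoff $J(x,u,x',u')$. Our players have a location $q\in\T^d\coloneqq(\R/2\pi\Z)^d$, a drift $v\in\R^d$, and a type $z\in\R$. With $x=(q,v,z)$, we take
\begin{equation}\label{eq:data}
e(x,u)\coloneqq\big(v+w(q,z,u),0,0\big),\qquad J(x,u,x',u')\coloneqq K(q,q')A(u,u').
\end{equation}
The rate of encounters $K\colon\T^d\times\T^d\to[0,+\infty)$ is symmetric and Lipschitz. The feedback $w$ is any bounded Lipschitz field with $w(q,0,u)=0$. Players of type $z=0$ therefore move along straight lines, and we call them \emph{ballistic}. The others steer with their strategies.

A population is a probability measure $\Sigma$ on $C\coloneqq\T^d\times\R^d\times\R\times\PP(U)$, whose points we denote by $y=(q,v,z,\sigma)$. The mixture of strategies met at $q$ and the resulting payoff field are
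\begin{equation}\label{eq:field}
M_\Sigma(q)\coloneqq\int_CK(q,q')\,\sigma'\,\de\Sigma(y'),\qquad F_\Sigma(q)=F_\Sigma(q,\cdot)\coloneqq AM_\Sigma(q).
\end{equation}
The \emph{master equation} states that $\Sigma_t$ is transported by the characteristics
\begin{equation}\label{eq:char}
\dot q=v+\int_Uw(q,z,u)\,\de\sigma(u),\qquad
\dot\sigma=\big(F_{\Sigma_t}(q)-\la\sigma,F_{\Sigma_t}(q)\ra\big)\sigma,
\end{equation}
along which $v$ and $z$ are constant. We prove the following results.

\begin{itemize}
\item Suppose that the constant $1$ is not in the range of $K$. This holds generically, and whenever there is a location at which nobody plays. Then any ballistic minority spread over $\T^d\times\R^d$ forces $M_{\Sigma_t}(q)$ to approach the multiples of equilibria, uniformly in $q$. The total time spent away from equilibrium is bounded uniformly in the initial datum, given bounds on its entropy, its mean speed, and the density of the minority (Theorem~\ref{thm:main}).
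\item Suppose that all the players are ballistic, or that all of them steer along divergence-free fields and diffuse. Then it is enough that the total rate
\[
\kappa(q)\coloneqq\int_{\T^d}K(q,q')\,\de q'
\]
is not constant (Theorems~\ref{thm:mix} and~\ref{thm:diff}). This condition is also necessary (Proposition~\ref{prop:hom}).
\item Under the first set of hypotheses on the kernel and the motion, the mechanism applies to every game, zero-sum or not: solutions with bounded entropy relax (Corollary~\ref{cor:all}).
\end{itemize}

These statements concern the aggregate play. We do not claim that the strategy of an individual converges. Some hypothesis on the motion is needed as well, since without noise and without ballistic players an arbitrarily weak feedback can sustain a steady state which is not an equilibrium (Proposition~\ref{prop:steady}).

\subsection{Formal derivation of the damping}

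The logarithm of a mixed strategy records the payoffs accumulated along the path of the player. Suppose that the payoff difference between two strategies contains a wave $\cos(k\cdot q-\omega t)$ with $k\ne0$. By time $t$, a ballistic player has accumulated a quantity of amplitude
\[
\frac{2\,|\sin(t(k\cdot v-\omega)/2)|}{|k\cdot v-\omega|}.
\]
Because of the nearly resonant players, its average over $v$ grows like $\log t$. But this average is controlled by the mean relative entropy of the population, which cannot increase in a zero-sum game. Hence no wave survives, and payoff differences become constant in space. They also lie in the range of $K$, so they must vanish.

The divergence is only logarithmic, and nothing guarantees that the field is a sum of waves. The rigorous argument therefore rests on an endpoint estimate in $L^1$, proved in Appendix~\ref{app}.

\subsection{Comparison with Landau damping and with spatial population models}

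\begin{itemize}
\item The resonance above is that of Landau damping. The nonlinear theory of Mouhot and Villani \cite{MV} concerns small and very regular perturbations of a stable state, and the waves of \cite{BGK,LZ} obstruct damping at low regularity. Our data are large and need only be measures. The idea of deducing global relaxation from a conserved quantity and a coupling to all frequencies appears in the work of Komech, Spohn, and Kunze \cite{KSK} on a particle in a wave field, where the conserved quantity gives an $L^2$ bound.
\item Heterogeneity is known to stabilize cyclic competition in other models. Masuda \cite{Masuda} proves local stability in rock-paper-scissors for two subpopulations that imitate each other at different rates. Schreiber and Killingback \cite{SK} obtain coexistence through dispersal among unequal patches. In those models different frequencies are averaged together. In \eqref{eq:char} each player keeps their own mixed strategy, and the equation can be solved backward in time.
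\end{itemize}

To our knowledge, global convergence of the unmodified replicator rule to fully mixed equilibria of zero-sum games had not been obtained in the model of \cite{AFMS} or in its variants.

\section{Game theoretic preliminaries}

\subsection{Notation and solutions}

The measure $\de q$ on $\T^d$ is normalized to have mass one. We denote by $\PP_1(C)$ the probability measures with finite first moment, endowed with the distance $W_1$. The data \eqref{eq:data} are Lipschitz and periodic in $q$. After lifting $q$ to $\R^d$, \cite[Theorem~3.2]{AFMS} gives the following facts.

For every $\bar\Sigma\in\PP_1(C)$ there is a unique continuous curve $(\Sigma_t)_{t\ge0}$ in $\PP_1(C)$ such that $\Sigma_t$ is the image of $\bar\Sigma$ under the flow of \eqref{eq:char}. The strategy component of each characteristic is of class $\mathrm C^1$ in total variation. For fixed $t$, the map $\bar\Sigma\mapsto\Sigma_t$ is continuous in $W_1$.

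We write $M_t\coloneqq M_{\Sigma_t}$, $F_t\coloneqq F_{\Sigma_t}$, and $V\coloneqq\sup|w|+\int|v|\,\de\bar\Sigma$. From \eqref{eq:field} and \eqref{eq:char} we get
\begin{equation}\label{eq:lip}
\|F_t\|_\infty\le L,\qquad\|F_t-F_s\|_\infty\le L|t-s|,
\end{equation}
with $L\coloneqq1+\|K\|_\infty\|A\|_\infty+\operatorname{Lip}(K)\|A\|_\infty V+2\|K\|^2_\infty\|A\|^2_\infty$.

\subsection{Equilibria}

Let $A$ be zero-sum. We measure the distance from equilibrium by the \emph{Nash gap}
\[
\gap(\Sigma)\coloneqq\max_{q\in\T^d,\,u\in U}F_\Sigma(q,u).
\]
Since $\la M,AM\ra=0$, the gap is nonnegative, and it vanishes exactly when every $M_\Sigma(q)$ is a multiple of an equilibrium. The symmetry of $K$ gives
\begin{equation}\label{eq:zerosum}
\int_C\la\sigma,F_\Sigma(q)\ra\,\de\Sigma=\iint K(q,q')\la\sigma,A\sigma'\ra\,\de\Sigma\,\de\Sigma=0.
\end{equation}
Thus $\gap(\Sigma)$ also bounds $\int\big(\max_uF_\Sigma(q,u)-\la\sigma,F_\Sigma(q)\ra\big)\de\Sigma$, the mean gain that a player can obtain by a unilateral deviation.

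\begin{definition}[Regular equilibria]
An equilibrium $\sigma^*$ is regular if every $m\in\PP(U)$ with $Am=0$ on $S\coloneqq\supp\sigma^*$ is an equilibrium.
\end{definition}

\begin{lemma}\label{lem:regular}
An equilibrium with $S=U$ is regular. If $U$ is finite and $\sigma^*$ is the only equilibrium, then $\sigma^*$ is regular and, for some $\gamma>0$,
\begin{equation}\label{eq:strict}
A\sigma^*=0\ \text{ on }S,\qquad A\sigma^*\le-\gamma\ \text{ on }S^c\coloneqq U\setminus S.
\end{equation}
Almost every skew-symmetric matrix has a unique equilibrium.
\end{lemma}

\begin{proof}
The first claim is obvious. By Tucker's theorem \cite{Tucker}, every skew-symmetric matrix has an equilibrium $\sigma^*$ satisfying \eqref{eq:strict}. If $Am=0$ on $S$, then $(1-\varepsilon)\sigma^*+\varepsilon m$ is an equilibrium for small $\varepsilon>0$. Uniqueness thus forces $m=\sigma^*$.

Any equilibrium $m$ satisfies $0\ge\la\sigma^*,Am\ra=-\la m,A\sigma^*\ra\ge0$. Hence it is carried by $S$ and lies in the kernel of the block $A_S$ of $A$ on $S\times S$. This kernel has dimension one if all principal minors of even order are nonzero, which holds almost everywhere.
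\end{proof}

\subsection{Relative entropy along characteristics}

Given $\sigma^*\in\PP(U)$, set
\[
H(\sigma)\coloneqq\int_U\log\frac{\de\sigma^*}{\de\sigma}\,\de\sigma^*,\qquad\HH(\Sigma)\coloneqq\int_CH(\sigma)\,\de\Sigma,
\]
with $H(\sigma)=+\infty$ unless $\sigma^*\ll\sigma$. Both functionals are nonnegative and lower semicontinuous. We call $g\in\mathrm C(U)$ \emph{centred} if $|g|\le1$ and $\la\sigma^*,g\ra=0$.

\begin{lemma}\label{lem:entropy}
Assume that $\HH(\bar\Sigma)<+\infty$. For any payoff $A$, along $\bar\Sigma$-almost every characteristic,
\begin{equation}\label{eq:score}
\bigg|\int_0^t\la g\sigma^*,F_s(q_s)\ra\,\de s\bigg|\le H(\sigma_0)+H(\sigma_t)+2\qquad\text{for all centred $g$ and all $t\ge0$.}
\end{equation}
If $A$ is zero-sum and $\sigma^*$ is an equilibrium, then $D_t(q)\coloneqq\la\sigma^*,F_t(q)\ra=-\la M_t(q),A\sigma^*\ra$ is nonnegative and
\begin{equation}\label{eq:entropy}
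\HH(\Sigma_t)+\int_0^t\!\!\int_CD_s(q)\,\de\Sigma_s\,\de s=\HH(\bar\Sigma).
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:char} gives $\sigma_t=\ee^{Q_t}\sigma_0$, where
\[
Q_t\coloneqq\int_0^t\big(F_s(q_s)-\la\sigma_s,F_s(q_s)\ra\big)\,\de s.
\]
Hence $\ell_t\coloneqq\log(\de\sigma^*/\de\sigma_t)$ equals $\ell_0-Q_t$. Since $r\log r\ge-1/\ee$, we have $\la\sigma^*,|\ell_t|\ra\le H(\sigma_t)+1$. The integral in \eqref{eq:score} equals $\la g\sigma^*,Q_t\ra=\la g\sigma^*,\ell_0-\ell_t\ra$, which proves \eqref{eq:score}. To obtain \eqref{eq:entropy}, integrate $H(\sigma_t)=H(\sigma_0)-\la\sigma^*,Q_t\ra$ with respect to $\bar\Sigma$ and use \eqref{eq:zerosum}.
\end{proof}

The proof does not use the equation for $q$, so the lemma also holds for random paths. When $U$ is finite we shall use the \emph{scores}
\[
p(\sigma)\coloneqq\big(\log\sigma(u)-\la\sigma^*,\log\sigma\ra\big)_{u\in S}\in\Pi\coloneqq\{p\in\R^S:\la\sigma^*,p\ra=0\}.
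\]
Since $\la\sigma^*,|\log\sigma|\ra-H(\sigma)$ is constant, there is $c=c(\sigma^*)$ such that
\begin{equation}\label{eq:pH}
|p(\sigma)|\le c\,(1+H(\sigma)).
\end{equation}

\section{From finite agents to distributed players}

We first show that neither finitely many players nor a homogeneous environment can produce relaxation. In Sections~\ref{sec:N} and~\ref{sec:hom}, the set $U$ is finite, $A$ is zero-sum with a fully mixed equilibrium $\sigma^*$, and $\dv_qw=0$. In particular $A\sigma^*=0$, the range $\mathcal R$ of $A$ is contained in $\Pi$, and $\HH$ is conserved.

\subsection{$N$-player system}\label{sec:N}

The argument of \cite{MPP,PS} applies to $\Sigma^N_t=\frac1N\sum_i\delta_{y_{i,t}}$. Fix the parameters $(v_i,z_i)$. The scores satisfy $\dot p_i=\frac1N\sum_jK(q_i,q_j)A\sigma_j$. The Jacobian of the map $p\mapsto\ee^p/\sum_u\ee^{p(u)}$ is symmetric, so its product with $A$ has zero trace. Hence the flow preserves the volume of $(\T^d\times\Pi)^N$. It also preserves the sublevels of $\HH$, which are compact by \eqref{eq:pH}. By Poincar\'e's theorem, for almost every initial configuration and for every kernel $K$,
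\begin{equation}\label{eq:rec}
\limsup_{t\to\infty}\gap(\Sigma^N_t)\ge\gap(\Sigma^N_0).
\end{equation}

\subsection{Homogeneous populations}\label{sec:hom}

If all the players feel the same field, their strategies evolve through the maps $\sigma\mapsto\sigma^P\coloneqq\ee^P\sigma/\la\sigma,\ee^P\ra$, with a common vector $P\in\R^U$. For this representation see \cite{APR} and the references therein.

\begin{lemma}\label{lem:common}
Let $\theta\in\PP(\PP(U))$ and let $(P_t)_{t\ge0}\subset\mathcal R$ satisfy $\int H(\sigma^{P_t})\,\de\theta=\int H(\sigma)\,\de\theta<+\infty$. Set $m_t\coloneqq\int\sigma^{P_t}\de\theta$. Then $(P_t)$ is bounded. If $\liminf_{t\to\infty}|Am_t|=0$, then $P_t=0$ for all $t$.
\end{lemma}

\begin{proof}
For $P\in\mathcal R$ we have $p(\sigma^P)=p(\sigma)+P$, so boundedness follows from \eqref{eq:pH}. Consider on $\mathcal R$ the smooth function
\[
W(P)\coloneqq\int\big(H(\sigma^P)-H(\sigma)\big)\,\de\theta=\int\log\la\sigma,\ee^P\ra\,\de\theta.
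\]
It is strictly convex, because $\theta$-almost every $\sigma$ is fully mixed and $\mathcal R$ contains no nonzero constant vector. Moreover $W(P_t)=0$ and $\mathrm DW(P_t)(A\xi)=-\la\xi,Am_t\ra$. If $Am_{t_n}\to0$, then for every $P\in\mathcal R$
\[
W(P)\ge\mathrm DW(P_{t_n})(P-P_{t_n})\longrightarrow0.
\]
Thus $0$ and all the $P_t$ minimize $W$, and they coincide.
\end{proof}

\begin{proposition}\label{prop:hom}
Assume that $\kappa$ is a positive constant. Let $\bar\Sigma=\de q\otimes\mu(\de v,\de z)\otimes\theta(\de\sigma)\in\PP_1(C)$ have finite entropy $\HH$. If $\int\sigma\,\de\theta$ is not an equilibrium, then $\liminf_{t\to\infty}\gap(\Sigma_t)>0$.
\end{proposition}

\begin{proof}
The solution is $\de q\otimes\mu\otimes\theta_t$, where $\theta_t$ is the image of $\theta$ under $\sigma\mapsto\sigma^{P_t}$, with $\dot P_t=\kappa Am_t$ and $P_0=0$. Since $\dot P_0\ne0$, Lemma~\ref{lem:common} gives $\liminf|Am_t|>0$. As $\la\sigma^*,Am_t\ra=0$, the norm $|Am_t|$ is bounded by a multiple of $\max_uAm_t(u)=\gap(\Sigma_t)/\kappa$.
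\end{proof}

\subsection{Distributed players: convergence to equilibrium}

We return to a compact space $U$ and an arbitrary feedback $w$.

\begin{definition}[Strong inhomogeneity and ballistic components]
The kernel $K$ is strongly inhomogeneous if no finite signed measure $\mu$ on $\T^d$ satisfies $\int K(q,q')\,\de\mu(q')=1$ for all $q$.

The measure $\bar\Sigma$ has a ballistic component if the $(q,v)$-marginal of its restriction to $\{z=0\}$ dominates $\beta(v)\,\de q\,\de v$, for some continuous $\beta\colon\R^d\to(0,+\infty)$.
\end{definition}

For instance, $\beta$ can be an arbitrarily small multiple of a Gaussian. The rest of the population may be singular, even a single atom.

\begin{theorem}\label{thm:main}
Let $A$ be zero-sum with a regular equilibrium $\sigma^*$, and let $K$ be strongly inhomogeneous. If $\bar\Sigma\in\PP_1(C)$ has a ballistic component and $\HH(\bar\Sigma)<+\infty$, then the solution of the master equation satisfies
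\begin{equation}\label{eq:main}
\lim_{t\to\infty}\gap(\Sigma_t)=0.
\end{equation}
Moreover, for every $\varepsilon>0$,
\begin{equation}\label{eq:time}
\big|\{t\ge0:\gap(\Sigma_t)\ge\varepsilon\}\big|\le T_\varepsilon<+\infty,
\end{equation}
where $T_\varepsilon$ depends only on $\varepsilon,A,K,\sigma^*,\beta$, and on upper bounds for $\HH(\bar\Sigma)$ and $V$.
\end{theorem}

The proof is given in Section~\ref{sec:damping}. Notice that $M_t(q)$ has mass at least $\kappa(q)\int\beta$. So, if the equilibrium is unique, the normalized mixture met at $q$ converges weakly to $\sigma^*$ wherever $\kappa(q)>0$. By \eqref{eq:rec}, the limits $N\to\infty$ and $t\to\infty$ do not commute.

\begin{remark}
The bound \eqref{eq:time} cannot be replaced by a uniform rate of decay. If $S=U$, solving the equation backward in time preserves $\beta$, $\HH$, and $V$. Any admissible state can therefore appear at an arbitrarily late time, from a datum with the same bounds.
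\end{remark}

\subsection{Structural properties of the kernel}

\begin{proposition}
The kernel $K$ is strongly inhomogeneous if $K(q_0,\cdot)=0$ for some $q_0$, or if $K(q,q')=b(q)b(q')$ with $b$ not constant. Strongly inhomogeneous kernels form a dense $G_\delta$ subset of the cone of symmetric nonnegative kernels of class $\mathrm C^1$.
\end{proposition}

\begin{proof}
The first sentence is immediate. For each $n$, the kernels such that $\int K(\cdot,q')\,\de\mu(q')=1$ for some $\mu$ with $\|\mu\|_{\rm TV}\le n$ form a closed set, by weak$^*$ compactness. It remains to prove density. By taking Fej\'er means, we may assume that $K$ is a trigonometric polynomial. Let $b(q)\coloneqq\exp(\delta\cos q_1)$ with $\delta>0$. Every function in the range of $b(q)K(q,q')b(q')$ is the product of $b$ and a trigonometric polynomial, and hence differs from $1$. Now let $\delta\downarrow0$.
\end{proof}

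\section{Damping by ballistic players}\label{sec:damping}

\subsection{Decay of the spatial modes}

For $F\in\mathrm C(\T^d\times U)$, $k\in\Z^d\setminus\{0\}$, and $g$ centred, we define
\[
\Phi_{k,g}(F)\coloneqq\int_{\T^d}\ee^{-\ii k\cdot q}\la g\sigma^*,F(q)\ra\,\de q,\qquad\Phi_0(F)\coloneqq\int_{\T^d}\la\sigma^*,F(q)\ra\,\de q.
\]
The next result uses neither the zero-sum property nor any inhomogeneity of $K$.

\begin{theorem}\label{thm:modes}
Let $A$ be any Lipschitz payoff and let $\sigma^*\in\PP(U)$. Assume that $\bar\Sigma$ has a ballistic component and that $\HH(\Sigma_t)\le\bar H<+\infty$ for all $t\ge0$. Then $\Phi_{k,g}(F_t)\to0$ for every $k\ne0$ and every centred $g$. For $\eta>0$, the measure of $\{t:|\Phi_{k,g}(F_t)|\ge\eta\}$ is bounded in terms of $\eta,k,\beta,\bar H$, and $L$.
\end{theorem}

\begin{proof}
Set $f(t)\coloneqq\Phi_{k,g}(F_t)$ and $G_t(\xi)\coloneqq\int_0^tf(s)\ee^{\ii s\xi}\,\de s$. By \eqref{eq:lip}, $f$ is bounded by $L$ and $L$-Lipschitz. A ballistic player follows the path $q+sv$, whatever their strategy. The integral in \eqref{eq:score} is then a function of $(q,v)$ alone, namely
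\[
Z_t(q,v)\coloneqq\int_0^t\la g\sigma^*,F_s(q+sv)\ra\,\de s.
\]
Integrating \eqref{eq:score} over $\{z=0\}$ with respect to $\bar\Sigma$ gives $\iint|Z_t|\,\beta\,\de q\,\de v\le2\bar H+2$. The $k$-th Fourier coefficient of $Z_t(\cdot,v)$ is $G_t(k\cdot v)$, so
\[
\int_{\R^d}|G_t(k\cdot v)|\,\beta(v)\,\de v\le2\bar H+2\qquad\text{for all }t\ge0.
\]
Since $k\ne0$ and $\beta$ is continuous and positive, the image of $\beta\,\de v$ under $v\mapsto k\cdot v$ has a density bounded below on $[-R,R]$ by some $c_R=c_R(k,\beta)>0$. Therefore
\[
\sup_{t\ge0}\int_{-R}^R|G_t(\xi)|\,\de\xi\le\frac{2\bar H+2}{c_R}\qquad\text{for all }R>0,
\]
and Theorem~\ref{thm:tauber} gives both conclusions.
\end{proof}

If $A$ is zero-sum and $\sigma^*$ is an equilibrium, \eqref{eq:entropy} allows us to take $\bar H=\HH(\bar\Sigma)$. It also controls $\Phi_0$. Indeed, free motion preserves $\beta\,\de q\,\de v$, so the $q$-marginal of $\Sigma_t$ dominates $(\int\beta)\,\de q$. Since $D_t\ge0$, we obtain
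\begin{equation}\label{eq:Phi0}
\int_0^\infty|\Phi_0(F_t)|\,\de t\le\frac{\HH(\bar\Sigma)}{\int\beta},\qquad\lim_{t\to\infty}\Phi_0(F_t)=0,
\end{equation}
where the limit follows from the integral bound and \eqref{eq:lip}.

\subsection{Rigidity and convergence}

Let $\mathscr F$ be the set of the fields
\[
F(q,u)=\int K(q,q')A(u,u')\,\de\lambda(q',u'),\qquad\lambda\in\PP(\T^d\times U).
\]
It contains every $F_\Sigma$. It is compact in $\mathrm C(\T^d\times U)$, being a continuous image of $\PP(\T^d\times U)$.

\begin{lemma}\label{lem:rigid}
Let $K$ be strongly inhomogeneous. If $F\in\mathscr F$ and all the $\Phi_{k,g}(F)$ vanish, then $F(q,u)=\la\sigma^*,F(q)\ra$ for all $q\in\T^d$ and $u\in\supp\sigma^*$.
\end{lemma}

\begin{proof}
For centred $g$, the continuous function $q\mapsto\la g\sigma^*,F(q)\ra$ is constant. It has the form $\int K(\cdot,q')\,\de\mu(q')$ for a finite signed measure $\mu$, so the constant is zero. For fixed $q$, choose $g$ to be a positive multiple of $F(q)-\la\sigma^*,F(q)\ra$. This shows that the continuous function $F(q)$ has zero variance under $\sigma^*$.
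\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F\in\mathscr F$ be annihilated by $\Phi_0$ and by all the $\Phi_{k,g}$. We can write $F(q)=AM(q)$ with $M(q)$ a nonnegative measure. The continuous function $\la\sigma^*,F(q)\ra=-\la M(q),A\sigma^*\ra$ is nonnegative and has zero integral, so it vanishes. By Lemma~\ref{lem:rigid}, $AM(q)=0$ on $S$. Since $\sigma^*$ is regular, $F\le0$.

It follows that the compact set $\{F\in\mathscr F:\max F\ge\varepsilon\}$ is covered by the open sets $\{|\Phi|>\eta\}$, where $\eta>0$ and $\Phi$ is $\Phi_0$ or one of the $\Phi_{k,g}$. Extract a finite subcover, which depends only on $\varepsilon,A,K,\sigma^*$. Theorem~\ref{thm:modes} and \eqref{eq:Phi0} bound the time that $F_t$ spends in each of its members. This proves \eqref{eq:time}. Since $t\mapsto\gap(\Sigma_t)$ is Lipschitz, \eqref{eq:main} follows.
\end{proof}

Without regularity, the same proof gives $F_t\to0$ uniformly on $\T^d\times S$. It also rules out persistent oscillations of the payoff differences at bounded entropy in general games.

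\begin{corollary}\label{cor:all}
Let $A$ be any Lipschitz payoff and let $\sigma^*\in\PP(U)$ have full support. Assume that $K$ is strongly inhomogeneous and that $\bar\Sigma$ has a ballistic component. If $\sup_t\HH(\Sigma_t)<+\infty$, then
\[
\lim_{t\to\infty}\ \max_{q,u,u'}|F_t(q,u)-F_t(q,u')|=0,
\]
so that the gain of every player from a deviation tends to zero. The entropy bound holds if $\HH(\bar\Sigma)<+\infty$, $K$ is positive semidefinite, $A\sigma^*$ is constant, and the game is monotone, that is, $\la\vartheta,A\vartheta\ra\le0$ for all signed measures $\vartheta$ of zero mass.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:modes}, Lemma~\ref{lem:rigid} applies to every limit point of $F_t$. Under the last hypotheses, the proof of Lemma~\ref{lem:entropy} gives
\[
\frac{\de}{\de t}\HH(\Sigma_t)=\iint K(q,q')\,\la\sigma-\sigma^*,A(\sigma'-\sigma^*)\ra\,\de\Sigma_t\,\de\Sigma_t.
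\]
Here $A$ can be replaced by its symmetric part. The integral is then nonpositive, because a product of positive semidefinite kernels is positive semidefinite.
\end{proof}

\subsection{Steady states which are not equilibria}

Players who steer can avoid the resonance. The following construction is inspired by \cite{BGK}.

\begin{proposition}\label{prop:steady}
Let $d=1$ and let $A\sigma=(\sigma_3-\sigma_2,\sigma_1-\sigma_3,\sigma_2-\sigma_1)$ be rock-paper-scissors. For every $\varepsilon>0$ there are a feedback with $|w|\le\varepsilon$, a smooth strongly inhomogeneous kernel, and a stationary solution $\Sigma$ with $\HH(\Sigma)<+\infty$ and $\gap(\Sigma)>0$, whose $(q,v)$-marginal has a density bounded below by a positive continuous function of $v$.
\end{proposition}

\begin{proof}
Let $\zeta\coloneqq(1,-1,0)$. All the players will have type $z=1$, with $w(q,1,u)=\varepsilon\zeta(u)$. Set
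\[
\Lambda(r)\coloneqq\log(2\cosh r+\cosh1),\qquad s(r)\coloneqq\ee^{-\Lambda(r)}(\ee^r,\ee^{-r},\cosh1)\in\PP(U),
\]
and fix $0<\delta<\varepsilon(\Lambda(1)-\Lambda(0))$. In the field $F(q)=-\delta(\sin q)\zeta$, a player with $\sigma=s(r)$ obeys $\dot q=v+\varepsilon\Lambda'(r)$ and $\dot r=-\delta\sin q$. This system conserves $vr+\varepsilon\Lambda(r)-\delta\cos q$.

For $v>0$, let $R(q,v)$ be the positive solution of
\[
vR+\varepsilon\Lambda(R)=v+\varepsilon\Lambda(1)+\delta\cos q,
\]
and set $R(q,-v)\coloneqq-R(q,v)$. Then $|R|$ stays in a compact subset of $(0,+\infty)$, and $|R|-1$ has the sign of $\cos q$. Let $\Sigma$ be the probability measure concentrated on $\{\sigma=s(R(q,v))\}$ whose $(q,v)$-marginal has density $\varrho$ proportional to $\ee^{-v^2}/|v+\varepsilon\Lambda'(R)|$. It is invariant under the above flow, its entropy is finite, and $\varrho$ has the required lower bound.

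It remains to choose $K$ so that $F_\Sigma=F$. By the symmetry $v\mapsto-v$,
\[
A\int_\R s(R)\,\varrho\,\de v=n(q)\zeta,\qquad n(q)\coloneqq\int_\R(\cosh1-\cosh R)\,\ee^{-\Lambda(R)}\varrho\,\de v.
\]
The function $n$ is continuous, even, and has the sign of $-\cos q$. Hence $c_0\coloneqq-\delta/\int n\cos q\,\de q$ is positive. Since $n$ changes sign, the smooth positive functions $b$ with $\int bn\,\de q=0$ form a nonempty open cone in an infinite-dimensional space. Choose one with $b\ge\sqrt{c_0}$ and $b\notin\operatorname{span}\{1,\cos,\sin\}$, and set
\[
K(q,q')\coloneqq b(q)b(q')+c_0\sin(q+q')\ge0.
\]
Its range lies in $\operatorname{span}\{b,\cos,\sin\}$, which does not contain $1$. Finally $\int K(q,q')n(q')\,\de q'=-\delta\sin q$, so $F_\Sigma=F$ and $\gap(\Sigma)=\delta$.
\end{proof}

\section{Convergence under the sharp inhomogeneity condition}

When the whole population spreads out in space, strong inhomogeneity can be weakened to the negation of the obstruction in Proposition~\ref{prop:hom}. In this section $U$ is finite, $A$ is zero-sum, and $\sigma^*$ is either a fully mixed equilibrium or the only equilibrium. Thus $\sigma^*$ is regular and \eqref{eq:strict} holds.

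\subsection{Convergence by phase mixing}

Here all the players have type $z=0$, and we omit this variable.

\begin{theorem}\label{thm:mix}
Assume that $\kappa$ is not constant. Let $\bar\Sigma\in\PP_1(C)$ have a ballistic component, an absolutely continuous $v$-marginal, and finite entropy $\HH$. Then $\gap(\Sigma_t)\to0$, and every limit point of the mean strategy $\int\sigma\,\de\Sigma_t$ is an equilibrium.
\end{theorem}

\begin{proof}
The $v$-marginal does not depend on $t$, so the orbit is relatively compact in $W_1$. Let $t_n\to\infty$ and $\Sigma_{t_n}\to\Sigma^\infty_0$. By stability, $\Sigma_{t_n+t}$ converges to the solution $\Sigma^\infty_t$ starting from $\Sigma^\infty_0$, which has finite entropy by lower semicontinuity. By Theorem~\ref{thm:modes} and \eqref{eq:Phi0}, its field is annihilated by $\Phi_0$ and by all the $\Phi_{k,g}$. Hence $D^\infty_t=0$, and there are vectors $f_t\in\R^S$ with
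\begin{equation}\label{eq:flat}
F^\infty_t(q,u)=f_t(u)\qquad\text{for all }t\ge0,\ q\in\T^d,\ u\in S.
\end{equation}

For $\varphi\in\mathrm C(\T^d)$ and every bounded Borel function $\chi$ on $C$,
\begin{equation}\label{eq:RL}
\lim_{t\to\infty}\int\varphi(q+tv)\chi(y)\,\de\Sigma^\infty_0=\int\varphi\,\de q\int\chi\,\de\Sigma^\infty_0.
\end{equation}
For $\varphi=\ee^{\ii k\cdot q}$ with $k\ne0$ this is the Riemann--Lebesgue lemma, because the image of $\ee^{\ii k\cdot q}\chi\Sigma_0^\infty$ under $y\mapsto k\cdot v$ is absolutely continuous. The general case follows by density.

By \eqref{eq:strict}, $0=\int D^\infty_t\,\de q\ge\gamma\int\kappa(q)\sigma(S^c)\,\de\Sigma^\infty_t$. The support of $\sigma$ is constant along characteristics, so
\[
\int\kappa(q+tv)\mathbf 1_{\{\sigma(S^c)>0\}}\,\de\Sigma_0^\infty=0\qquad\text{for all }t\ge0.
\]
By \eqref{eq:RL}, $\Sigma_0^\infty$-almost every $\sigma$ is carried by $S$. We can therefore work in the game $A_S$, for which $\sigma^*$ is fully mixed.

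By \eqref{eq:flat}, the strategies evolve as $\sigma^{P_t}$, where $P_t\coloneqq\int_0^tf_s\,\de s$ lies in the range of $A_S$. The entropy is conserved, since $D^\infty_t=0$. So Lemma~\ref{lem:common} applies, with $\theta$ the $\sigma$-marginal of $\Sigma^\infty_0$, and $(P_t)$ is bounded. The maps $P\mapsto\sigma^P$ are equi-Lipschitz, hence \eqref{eq:RL} holds for $\chi=\sigma^P(u)$ uniformly for $P$ in bounded sets. With $m_t\coloneqq\int\sigma\,\de\Sigma^\infty_t$, we obtain $M^\infty_t(q)-\kappa(q)m_t\to0$, and then
\[
f_t-\kappa(q)A_Sm_t\longrightarrow0\qquad\text{for every }q\in\T^d.
\]
Comparing two points at which $\kappa$ takes different values gives $A_Sm_t\to0$. By Lemma~\ref{lem:common}, $P_t=0$ for all $t$. Consequently $f_0=0$ and $m_t=m_0$, so $A_Sm_0=0$. By regularity, $\gap(\Sigma_0^\infty)=0$ and $m_0$ is an equilibrium. Since the limit point $\Sigma^\infty_0$ was arbitrary, the theorem follows.
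\end{proof}

\begin{remark}[Walls are enough]
Let the rate of encounters be a nonzero Lipschitz function of the distance, with range less than $\pi/2$. On the torus $\kappa$ is constant, and rock-paper-scissors can cycle forever. In the box $[0,\pi]^d$ with reflecting walls, the motion unfolds to free motion on $\T^d$, and $\kappa$ is smaller at the corners than at the centre. Theorem~\ref{thm:mix} then gives convergence.
\end{remark}

\subsection{Convergence by diffusion}

We now remove the variables $v$ and $z$, let every player steer, and add noise to the positions only. Let $e\colon\T^d\times U\to\R^d$ be Lipschitz with $\dv_qe=0$, and set $a(q,\sigma)\coloneqq\int e(q,u)\,\de\sigma(u)$. This includes the basic example $e(q,u)=u$ of \cite{AFMS}. For $\nu>0$ we consider
\begin{equation}\label{eq:sde}
\de q_t=a(q_t,\sigma_t)\,\de t+\sqrt{2\nu}\,\de B_t,\qquad\dot\sigma_t=\big(F_t(q_t)-\la\sigma_t,F_t(q_t)\ra\big)\sigma_t,
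\end{equation}
where $F_t=F_{\Sigma_t}$, $\Sigma_t$ is the law of $(q_t,\sigma_t)$, and $B$ is a Brownian motion independent of the initial state. The coefficients are Lipschitz and the noise is additive, so the usual fixed point argument \cite{Sznitman} gives a unique solution.

Proposition~\ref{prop:hom} remains valid, with the same proof. The converse is the next theorem. As in the approach of Desvillettes and Villani \cite{DV} to kinetic equations, we first use the partial dissipation and then differentiate suitable moments.

\begin{theorem}\label{thm:diff}
Assume that $\kappa$ is not constant. Let $\bar\Sigma$ be absolutely continuous on $\T^d\times\PP(U)$, with $\HH(\bar\Sigma)<+\infty$. Then, for every $\nu>0$, the solution of \eqref{eq:sde} satisfies $\gap(\Sigma_t)\to0$, and every limit point of $m_t\coloneqq\E\sigma_t$ is an equilibrium.
\end{theorem}

\begin{proof}
Set $p_t\coloneqq p(\sigma_t)$. Then $\dot p_t=\Theta_t(q_t)$, where $\Theta_t(q,u)\coloneqq F_t(q,u)-D_t(q)$ for $u\in S$. By \eqref{eq:entropy} and \eqref{eq:pH}, $\sup_t\E|p_t|<+\infty$. Let $\tilde\sigma(p)$ be the probability on $S$ proportional to $\ee^p$. Since $\tilde\sigma(p_t)$ is $\sigma_t$ conditioned on $S$, we have $\|\sigma_t-\tilde\sigma(p_t)\|_{\rm TV}=2\sigma_t(S^c)$.

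\smallskip\noindent\emph{Step 1: strategies outside $S$ disappear.}
Choose balls $O,O'$ such that $K\ge c_0>0$ on $O\times O'$. By \eqref{eq:strict},
\[
\E D_t(q_t)\ge\gamma c_0\,\mathbb P(q_t\in O)\,\E\big[\mathbf 1_{O'}(q_t)\sigma_t(S^c)\big].
\]
The drift is bounded. By Girsanov's theorem, the probability that $q_{t+1}$ lies in a given ball, conditionally on the past up to time $t$, is therefore bounded below uniformly in $t$. Also $\sigma_{t+1}(S^c)\ge c_1\sigma_t(S^c)$ with $c_1>0$, because the field is bounded. Thus $\E D_{t+1}(q_{t+1})\ge c_2\,m_t(S^c)$ with $c_2>0$. Since $m_t$ is Lipschitz in $t$, \eqref{eq:entropy} gives
\begin{equation}\label{eq:out}
\int_0^\infty m_t(S^c)\,\de t<+\infty,\qquad\lim_{t\to\infty}m_t(S^c)=0.
\end{equation}

\smallskip\noindent\emph{Step 2: positions and scores become independent.}
We claim that, for every bounded continuous $\Psi$ on $\T^d\times\Pi$,
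\begin{equation}\label{eq:indep}
\E\Psi(q_t,p_t)-\E\int_{\T^d}\Psi(q,p_t)\,\de q\longrightarrow0.
\end{equation}
By tightness and density, it suffices to show that $I(t)\coloneqq\E[\ee^{-\ii k\cdot q_t}\psi(p_t)]\to0$ for $k\ne0$ and $\psi\in\mathrm C^1_c(\Pi)$ with $|\psi|\le1$.

For each Brownian path the flow of \eqref{eq:sde} is bi-Lipschitz, and $\sigma\mapsto p(\sigma)$ is a submersion in the interior of the simplex. Hence $(q_T,p_T)$ has a density for every $T$. Keeping $\Theta_t$ fixed, consider for $t\ge T$ the Markov process
\begin{equation}\label{eq:reduced}
\de\tilde q_t=a(\tilde q_t,\tilde\sigma(\tilde p_t))\,\de t+\sqrt{2\nu}\,\de B_t,\qquad\de\tilde p_t=\Theta_t(\tilde q_t)\,\de t,
\end{equation}
started from $(q_T,p_T)$. By Girsanov's theorem, the relative entropy of the law of $(q_t,p_t)$ with respect to that of $(\tilde q_t,\tilde p_t)$ is at most $\nu^{-1}\|e\|_\infty^2\int_T^\infty m_s(S^c)\,\de s$.

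Fix $\varepsilon>0$. By Pinsker's inequality and \eqref{eq:out}, we can choose $T$ so that the two laws are $\varepsilon$-close in total variation for all $t\ge T$. At the price of another $\varepsilon$, we start \eqref{eq:reduced} instead from a smooth compactly supported density $\rho_T$. Then $\tilde I(t)\coloneqq\E[\ee^{-\ii k\cdot\tilde q_t}\psi(\tilde p_t)]$ satisfies $|I-\tilde I|\le2\varepsilon$ on $[T,+\infty)$.

Suppose first that $e$ and $\Theta_t$ are smooth in $q$. The drift of \eqref{eq:reduced} is divergence-free, so its law has a smooth compactly supported density $\rho_t$ solving
\[
\partial_t\rho+a(q,\tilde\sigma(p))\cdot\nabla_q\rho+\Theta_t(q)\cdot\nabla_p\rho=\nu\Delta_q\rho.
\]
Multiplying by $\rho$ gives $2\nu\int_T^\infty\|\nabla_q\rho_t\|_2^2\,\de t\le\|\rho_T\|_2^2$. An integration by parts gives $|\tilde I(t)|\le\|\psi\|_2\|\nabla_q\rho_t\|_2$. Therefore
\[
2\nu\int_T^\infty|\tilde I(t)|^2\,\de t\le\|\psi\|_2^2\,\|\rho_T\|_2^2.
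\]
This estimate extends to Lipschitz coefficients by mollification in $q$, which preserves $\dv_qe=0$, and Fatou's lemma. Since $\varepsilon$ is arbitrary, $\int_t^{t+1}|I(s)|\,\de s\to0$. By It\^o's formula $I$ is Lipschitz, so $I(t)\to0$. This proves \eqref{eq:indep}. The convergence is automatically uniform on families of functions $\Psi$ that are relatively compact in the supremum norm.

\smallskip\noindent\emph{Step 3: the spatial modes decay.}
Fix $u\in S$ and $k\ne0$, and now let $I(t)\coloneqq\E[\ee^{-\ii k\cdot q_t}\arctan p_t(u)]$. By \eqref{eq:indep}, $I(t)\to0$. It\^o's formula gives
\[
I'(t)=\E\bigg[\frac{\ee^{-\ii k\cdot q_t}\,\Theta_t(q_t,u)}{1+p_t(u)^2}\bigg]-\E\Big[\big(\ii k\cdot a(q_t,\sigma_t)+\nu|k|^2\big)\ee^{-\ii k\cdot q_t}\arctan p_t(u)\Big].
\]
By \eqref{eq:out}, we may replace $\sigma_t$ with $\tilde\sigma(p_t)$ up to an error $o(1)$. The second term then tends to zero by \eqref{eq:indep}, because $\dv_qa=0$. The fields $\Theta_t$ form a relatively compact family, so \eqref{eq:indep} applies to the first term too, and
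\[
I'(t)=h(t)\,\widehat\Theta_t(k,u)+o(1),\qquad h(t)\coloneqq\E\frac1{1+p_t(u)^2},
\]
where the hat denotes the Fourier coefficient in $q$. Thus the integral of $h\widehat\Theta$ over $[t,t+\tau]$ tends to zero for every $\tau>0$. This product is uniformly continuous, since both factors are bounded, $h$ is Lipschitz, and $t\mapsto F_t$ is H\"older continuous of order $1/2$. Hence it tends to zero. By tightness $\inf_th(t)>0$, and so $\widehat\Theta_t(k,u)\to0$.

\smallskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:out} and \eqref{eq:indep}, $F_t(q)-\kappa(q)Am_t\to0$ uniformly in $q$. By \eqref{eq:strict} and \eqref{eq:out}, $D_t\to0$ uniformly. Choose $k\ne0$ with $\widehat\kappa(k)\ne0$. Step~3 then gives $Am_t\to0$ on $S$. Since $\sigma^*$ is regular, all limit points of $m_t$ are equilibria, and $\gap(\Sigma_t)\to0$.
\end{proof}

\appendix
\section{A Tauberian estimate in $L^1$}\label{app}

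Helson \cite{Helson} proved that a trigonometric series whose partial sums are bounded in $L^1$ has coefficients tending to zero. We need a quantitative version for Fourier integrals. We derive it from Paley's inequality \cite{Paley}, which was used by Fournier \cite{Fournier} to bound the $L^1$ norms of exponential sums from below. The inequality states that there is an absolute constant $c_P$ such that, if $j_1,\dots,j_l$ are positive integers with $j_{r+1}\ge2j_r$, then
\begin{equation}\label{eq:paley}
\sum_{r=1}^l|\alpha_{j_r}|^2\le c_P\bigg(\int_{-\pi}^\pi\Big|\sum_{j\ge0}\alpha_j\ee^{\ii j\theta}\Big|\,\de\theta\bigg)^2
\end{equation}
for every finitely supported sequence $(\alpha_j)_{j\ge0}$.

\begin{theorem}\label{thm:tauber}
Let $f\colon[0,+\infty)\to\mathbb C$ be $L$-Lipschitz and bounded by $L$. Set $G_t(\xi)\coloneqq\int_0^tf(s)\ee^{\ii s\xi}\,\de s$, and assume that
\[
\Gamma(R)\coloneqq\sup_{t\ge0}\int_{-R}^R|G_t(\xi)|\,\de\xi<+\infty\qquad\text{for every }R>0.
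\]
Then $f(t)\to0$ as $t\to\infty$. Moreover, there is an absolute constant $c$ such that, for $0<\eta\le L$,
\[
\big|\{t\ge0:|f(t)|\ge\eta\}\big|\le\exp\Big(c\,\eta^{-2}\big(L+\Gamma(cL/\eta)\big)^2\Big).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: sampling.}
Extend $f$ by the value $f(0)$ to negative times. Fix $\varphi\in\mathrm C_c^\infty(-\pi,\pi)$ with $0\le\varphi\le1$ and $\varphi(0)=1$. Then $\psi(\tau)\coloneqq\frac1{2\pi}\int\varphi(\theta)\ee^{-\ii\tau\theta}\,\de\theta$ is a Schwartz function with $\int\psi=1$. Set
\[
c_1\coloneqq\int_\R(1+|\tau|)|\psi(\tau)|\,\de\tau,\qquad\delta\coloneqq\frac{\eta}{2c_1L}\le1,\qquad a_n\coloneqq\int_\R f(\delta s)\psi(n-s)\,\de s.
\]
For $t\in[n\delta,(n+1)\delta]$ we have $|a_n-f(t)|\le c_1L\delta=\eta/2$. So $\{|f|\ge\eta\}$ is covered by the intervals $[n\delta,(n+1)\delta]$ with $n$ in
\[
E\coloneqq\{n\ge0:|a_n|\ge\eta/2\}.
\]
Both claims will follow from a bound on $\#E$.

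\smallskip\noindent\emph{Step 2: partial sums.}
For integers $0\le m\le m'$, the numbers $b_n\coloneqq\int_m^{m'}f(\delta s)\psi(n-s)\,\de s$ are the Fourier coefficients on $(-\pi,\pi)$ of the function
\[
\theta\longmapsto\delta^{-1}\varphi(\theta)\,\big(G_{\delta m'}-G_{\delta m}\big)(\theta/\delta),
\]
whose $L^1$ norm is at most $2\Gamma(\pi/\delta)$. For every $n\in\Z$,
\[
|b_n-a_n\mathbf 1_{[m,m']}(n)|\le L\int_{|\tau|\ge\min(|n-m|,|n-m'|)}|\psi(\tau)|\,\de\tau.
\]
The sum of these errors over $n$ is at most an absolute multiple of $L$. Hence, for an absolute constant $c_2\ge1$,
\begin{equation}\label{eq:partial}
\int_{-\pi}^\pi\Big|\sum_{n=m}^{m'}a_n\ee^{\ii n\theta}\Big|\,\de\theta\le\Gamma_*\coloneqq2\Gamma(\pi/\delta)+c_2L.
\end{equation}

\smallskip\noindent\emph{Step 3: a lacunary subset.}
Suppose that $E$ contains a set $E_0$ with $4^l$ elements, $l\ge1$. Given $E_r$, divide its convex hull into four closed intervals of equal length, and let $E_{r+1}$ be the part of $E_r$ in a most populated one. Then $\#E_r\ge4^{l-r}$. The diameters $d_r$ of $E_r$ satisfy $d_{r+1}\le d_r/4$ and $d_r\ge1$ for $r<l$.

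Pick $n_*\in E_l$. For each $r<l$, one of the two extreme points of $E_r$, call it $n_r$, satisfies $d_r/2\le|n_r-n_*|\le d_r$. Thus the distances $|n_r-n_*|$ are positive integers, each at least twice the next. Apply \eqref{eq:paley} to the two polynomials
\[
\sum_{j=0}^{\max E_0-n_*}a_{n_*+j}\,\ee^{\ii j\theta},\qquad\sum_{j=0}^{n_*}a_{n_*-j}\,\ee^{\ii j\theta},
\]
whose $L^1$ norms are at most $\Gamma_*$ by \eqref{eq:partial}. We obtain
\[
\frac{l\eta^2}4\le\sum_{r<l}|a_{n_r}|^2\le2c_P\Gamma_*^2.
\]
It follows that $\#E\le4^{1+8c_P\Gamma_*^2/\eta^2}$. Since $\Gamma_*\ge\eta$, this gives the stated bound.
\end{proof}

\end{document}
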